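# Bayesian Sequential Joint Detection and Estimation in Polynomial Time, and the Computational Price of Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the design of sequential procedures that test multiple hypotheses and estimate a parameter with minimum expected run-length, subject to constraints on the error probabilities and mean-squared errors. Existing designs solve a Bellman equation on a grid whose size is exponential in the dimension of the sufficient statistic. For independent observations and $K$ possible pairs of hypothesis and parameter, we give a randomized algorithm that attains the minimum run-length and all error levels within a factor $1+\varepsilon$. Its cost is polynomial in $K$, in $1/\varepsilon$, and in the *logarithms* of the error levels, the prior probabilities and the distances between the distributions. For simple hypotheses, the constraints are met exactly. The procedure takes a bounded number of samples. We then show that a sample limit smaller by only a constant factor can make the problem intractable: its feasibility is NP-hard to decide, even with an almost exponential tolerance.

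**Keywords:** Approximation scheme; Joint detection and estimation; Multiple hypotheses; Sequential analysis; Truncation.

**Subject Classifications:** 62L10; 62L12; 62L15; 65C05; 68Q17.

## 1. Introduction

A receiver that decodes a symbol often also has to estimate its channel, and a radar that classifies a target also has to locate it. When samples arrive one at a time, both tasks should be completed as early as the required accuracy permits. Reinhard et al. (2020) formulated this as the minimization of the expected run-length under one detection constraint and one estimation constraint per hypothesis.

The form of the solution is known. It is a Bayes rule for suitable cost coefficients, and it stops according to a Bellman equation. Computing it is the obstacle. The state of the equation is a posterior distribution, so its dimension can grow with the number of hypotheses. Moreover, the relevant errors may be too rare to simulate, and the run-length may be very large. This work asks whether a nearly optimal procedure can be designed efficiently despite all three difficulties.

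### 1.1. State of the Art

For two simple hypotheses, the sequential probability ratio test is optimal (Wald and Wolfowitz, 1948). For more hypotheses, the solution is characterized by dynamic programming (Arrow et al., 1949; Novikov, 2009). Fauß and Zoubir (2015) and Reinhard et al. (2019, 2020) obtain the cost coefficients by linear programming or gradient ascent on a discretized state space. Wang (2015) lowers the dimension of that space in models of low rank. Reinhard et al. (2020) truncate the procedure at $N$ samples and ask for design methods that avoid the discretization.

A second line of work gives simple rules that become optimal as the error levels vanish in a fixed model. Examples are the tests of Lorden (1977) and Baum and Veeravalli (1994), and the joint procedure of Reinhard et al. (2021). These results do not provide a prescribed accuracy at given error levels. See Reinhard and Zoubir (2026) for a survey of joint detection and estimation.

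A third line treats optimal stopping by simulation. The costs of random trees (Broadie and Glasserman, 1997) and of the unbiased estimator of Zhou et al. (2021) are exponential in the horizon. Beck et al. (2023) obtain a polynomial cost whose exponent depends on a discount factor. For costs in $[0,1]$ and horizon $N$, Goldberg and Chen (2018) reach additive error $\varepsilon$ with about $\exp(200\varepsilon^{-2})N^{6/\varepsilon}$ simulations. They leave relative errors in minimization problems open. AmaniHamedani et al. (2026) give approximation schemes for Bayesian reward selection, again with $1/\varepsilon$ in the exponent.

Even an additive scheme that is polynomial in the horizon and the accuracy would not settle our question. Both the horizon and the ratio of the cost coefficients to the optimal cost can be exponential in the length of the problem description.

### 1.2. Contributions and Outline

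Let $K$ be the number of pairs of hypothesis and parameter, $h$ their smallest squared Hellinger distance, and $L$ the logarithmic size of the numbers in the problem. We prove the following.

1. The unconstrained problem can be solved to *relative* error $\varepsilon$ at a cost polynomial in $K$, $L$ and $1/\varepsilon$ (Theorem 4.1).
2. The constrained problem can be solved at such a cost, with run-length and errors within a factor $1+\varepsilon$ (Theorem 5.1). For simple hypotheses, no slack in the constraints is needed (Corollary 5.1).
3. These results cover every sample limit $N\ge c(L+\ln(2/\varepsilon))/h$, where $c$ is an absolute constant. For $N$ of the same order $L/h$, feasibility and the optimal cost are NP-hard to approximate (Theorem 6.1).

Thus, truncation, which makes the Bellman recursion finite, is also what can make the problem hard. To our knowledge, no design method with a guarantee of type 1 or 2 has been published, even for simple hypotheses.

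The key step is a non-asymptotic formula for the optimal cost, accurate up to polynomial factors. It shows that, under a suitable reference measure, all rare events that matter have polynomially bounded weight.

Section 2 states the problem. Section 3 reduces it to a stopping problem with few stages, and Section 4 bounds and solves that problem. Section 5 treats the constraints and Section 6 the effect of truncation. Proofs are given in the appendices.

## 2. Problem Formulation

The observations $X_1,X_2,\dots$ are generated under one of the hypotheses $\mathrm H_1,\dots,\mathrm H_M$. Under $\mathrm H_m$, their distribution depends on a real random parameter $\Theta_m$.

### 2.1. Assumptions and Notation

- **A1.** Each $\Theta_m$ takes finitely many values. The pairs of hypothesis and value are called *atoms* and are numbered $k=1,\dots,K$. Atom $k$ belongs to hypothesis $m(k)$ and has value $\theta_k$ and prior probability $p_k$. Given atom $k$, the observations are independent with density $f_k$ on an arbitrary space. We write $P_k$ and $\mathsf E_k$ for their law and expectation.
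- **A2.** The numbers $h_{kl}=1-\int\sqrt{f_kf_l}$ are known, and $h=\min_{k\ne l}h_{kl}>0$.
- **A3.** An integer $L\ge1$ is given such that $|\theta_k|$, $1/p_k$, $1/h$ and the reciprocals of the error levels are at most $2^L$. In particular, $K\le2^L$.
- **A4.** Given $k$ and $n$, a *block simulation* returns the $K$ likelihoods, up to a common factor, of a fresh sample of size $n$ from $f_k$.

A block simulation requires one normal vector in a Gaussian shift model and one multinomial vector on a finite alphabet. The *cost* of an algorithm is its expected number of block simulations, random numbers and elementary operations on real numbers. All polynomials below have absolute degrees and coefficients. Continuous parameters are treated in Corollary 5.2.

For a set $S$ of atoms, $\mathbf 1_S$ is its indicator vector and $p(S)=\sum_{k\in S}p_k$. The all-one vector is $\mathbf 1$. Inequalities between vectors are componentwise.

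### 2.2. Performance Measures

A policy $\pi$ consists of a stopping time $\tau\ge1$ and an action $a=(\delta,\hat\theta)$, that is, a decision and an estimate. It may be randomized. As in Reinhard et al. (2020), its errors are

$$
\alpha^m=P(\delta\ne m\mid\mathrm H_m),\qquad 
\beta^m=\mathsf E\big[\mathbf 1_{\{\delta=m\}}(\hat\theta-\Theta_m)^2\mid\mathrm H_m\big].
$$

### 2.3. Formulation as an Optimization Problem

The design problem is

$$
T_N^\star=\inf\big\{\mathsf E[\tau]:\ \tau\le N,\ \alpha^m\le\bar\alpha^m,\ \beta^m\le\bar\beta^m,\ m=1,\dots,M\big\}. \tag{2.1}
$$

For coefficients $\lambda_m,\mu_m\ge0$, its unconstrained counterpart is

$$
\rho_N=\inf_{\tau\le N}\mathsf R(\pi),\qquad 
\mathsf R(\pi)=\mathsf E[\tau]+\sum_{m=1}^Mp(\mathrm H_m)\big(\lambda_m\alpha^m+\mu_m\beta^m\big). \tag{2.2}
$$

We write $T^\star$ and $\rho$ when $N=\infty$. Both are at least one. Sections 3 and 4 assume $\lambda_m,\mu_m\le2^L$.

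## 3. Reduction to an Optimal Stopping Problem

Define the weighted losses and the cost for stopping by

$$
\ell_k(a)=p_k\Big(\lambda_{m(k)}\mathbf 1_{\{\delta\ne m(k)\}}+\mu_{m(k)}\mathbf 1_{\{\delta=m(k)\}}(\hat\theta-\theta_k)^2\Big),
\qquad g(u)=\min_a\sum_k\ell_k(a)u_k ,
$$

for $u\in[0,\infty)^K$. Then $\mathsf R(\pi)=\sum_k\mathsf E_k[p_k\tau+\ell_k(a)]$. For each decision, the minimizing estimate is a weighted mean of the $\theta_k$, so $g$ is easy to evaluate. The function $g$ is nondecreasing and positively homogeneous. With $\Gamma=2^{3L+2}$, it satisfies

$$
g(\mathbf 1_{\{k\}})=0,\qquad g(u+v)\le g(u)+\Gamma\max_kv_k\quad(u,v\ge0). \tag{3.1}
$$

We work under the uniform mixture $\bar P=K^{-1}\sum_kP_k$, with expectation $\bar{\mathsf E}$. The density of $P_k$ with respect to $\bar P$ at time $n$ is

$$
U_n^k=\frac{K\prod_{i\le n}f_k(X_i)}{\sum_l\prod_{i\le n}f_l(X_i)}\in[0,K].
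$$

Fix $\eta\in(0,1/2]$ and put $A=40(L+\ln(1/\eta))$. The data are examined only at the times

$$
t_1=1,\qquad t_{j+1}=\lceil(1+\eta)t_j\rceil ,
$$

up to the first index $J$ with $t_J\ge A/h$. Then $t_{j+1}\le2t_j$, $t_J\le2A/h$ and $J=O(A/\eta)$. The costs for continuing and for stopping at stage $j$, and the total cost, are

$$
c_j=(t_{j+1}-t_j)\sum_kp_kU^k_{t_j},\qquad G_j=g(U_{t_j}),\qquad Y_j=1+\sum_{1\le i<j}c_i+G_j .
$$

The atoms that may still be confused with $k$ after $n$ samples form the set

$$
S_k(n)=\{l:\ nh_{kl}<A\}.
$$

**Lemma 3.1.** *Let $\mathcal G$ be the event that for every $j\le J$ there is an atom $k$ with $U_{t_j}\le K\mathbf 1_{S_k(t_j)}+Ke^{-A}\mathbf 1$. Then $\bar{\mathsf E}[\mathbf 1_{\mathcal G^c}\max_jY_j]\le\eta$. On $\mathcal G$, with $S=S_k(t_j)$ for such an atom,*

$$
G_j\le Kg(\mathbf 1_S)+\eta,\qquad c_j\le Kt_j\,p(S)+\eta\quad(j<J),\qquad G_J\le\eta .
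$$

**Lemma 3.2.** *For a stopping index $\sigma\le J$, the policy that stops at $t_\sigma$ and takes the action attaining $g(U_{t_\sigma})$ has $\mathsf R(\pi)=\bar{\mathsf E}[Y_\sigma]$. Moreover, $\inf_\sigma\bar{\mathsf E}[Y_\sigma]\le(1+\eta)\rho+2\eta$.*

Both lemmas are proved in Appendix A. The number of stages is now polynomial, but the $Y_j$ can still be exponentially larger than $\rho$.

## 4. Properties of the Cost Function

A policy can either act without separating a cluster $S$ of similar atoms, at a cost of about $g(\mathbf 1_S)$, or pay for the samples that separate it. This suggests the quantity

$$
\Xi=\max_{k\le K,\ j\le J}\ \min\Big\{g\big(\mathbf 1_{S_k(t_j)}\big),\ t_j\,p\big(S_k(t_j)\big)\Big\}, \tag{4.1}
$$

which can be computed at polynomial cost. Put $B=K\Xi+1$ and $\Lambda=(J+1)B$.

**Lemma 4.1.** *It holds that $\underline\rho:=\max\{1,\ \Xi/(16K^2A)\}\le\rho$.*

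**Lemma 4.2.** *Let $\hat\sigma\le J$ be a stopping index. Let $\sigma$ be the first $j$ such that $j=J$, or $c_j>B$, or both $j\ge\hat\sigma$ and $Y_j\le\Lambda$. Then $Y_\sigma\le\min\{Y_{\hat\sigma},\Lambda\}$ on $\mathcal G$.*

The proofs are given in Appendix B. Together with Section 3, these lemmas yield

$$
\underline\rho\le\rho\le\Lambda+\eta,\qquad \Lambda/\underline\rho\le(J+1)(16K^3A+1). \tag{4.2}
$$

Hence, (4.1) determines the optimal cost up to a polynomial factor, and all costs may be capped at a polynomial multiple of $\rho$. The capped problem is solved with the following tool.

**Lemma 4.3.** *Let $\xi_1,\dots,\xi_J$ be a Markov chain whose transitions can be simulated from every state at unit cost. Let $Z_j\in[0,1]$ be a function of $\xi_j$ that can be evaluated at unit cost. For every $\varepsilon\in(0,1)$, there is a randomized stopping index $\hat\sigma$ with $\mathsf E[Z_{\hat\sigma}]\le\inf_\sigma\mathsf E[Z_\sigma]+\varepsilon$, each of whose decisions has a cost polynomial in $J/\varepsilon$.*

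We know of no published bound of this form, so Appendix F contains a proof.

**Theorem 4.1.** *Let $\varepsilon,\zeta\in(0,1)$. There is a randomized policy with the following properties.*

1. *It satisfies $\mathsf R(\pi)\le(1+\varepsilon)\rho$ and $\tau\le80(L+\ln(7/\varepsilon))/h$.*
2. *Apart from updating the likelihoods, its execution has a cost polynomial in $K$, $L$ and $1/\varepsilon$.*
3. *With probability at least $1-\zeta$, the number $\rho$ and the terms $\mathsf E[\tau]$, $p(\mathrm H_m)\lambda_m\alpha^m$ and $p(\mathrm H_m)\mu_m\beta^m$ of this policy can all be estimated within $\varepsilon\rho$ by nonnegative numbers. The cost is such a polynomial times $\ln(2/\zeta)$.*

The proof is given in Appendix C. The third statement avoids the cost of order $1/\alpha^m$ that direct simulation of the errors would incur.

## 5. Choice of the Cost Coefficients

### 5.1. Projected Gradient Ascent

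We follow the gradient method of Reinhard et al. (2020), but average the iterates as in Plotkin et al. (1995) and use the analysis of Zinkevich (2003). No differentiability is required.

Put $\bar M=2M+1$ and $\eta=\varepsilon/11$. For a trial run-length $T$, let $e(\pi)$ be the vector with entries

$$
e_0=\mathsf E[\tau]/T,\qquad e_m=\alpha^m/\bar\alpha^m,\qquad e_{M+m}=\beta^m/\bar\beta^m .
$$

Let $\mathcal Y$ be the set of probability vectors $y=(y_0,\dots,y_{2M})$ with all entries at least $\eta/\bar M$. The coefficients

$$
\lambda_m=\frac{Ty_m}{y_0\,p(\mathrm H_m)\bar\alpha^m},\qquad 
\mu_m=\frac{Ty_{M+m}}{y_0\,p(\mathrm H_m)\bar\beta^m} \tag{5.1}
$$

give $\mathsf R(\pi)=(T/y_0)\,y\cdot e(\pi)$.

**Algorithm 1.** Put $I=\lceil8\bar M^2/\eta^4\rceil$ and $\gamma=\eta^3/(4\bar M^2)$. For $T=1,\,1+\eta,\,(1+\eta)^2,\dots$ up to $10L2^L$, do the following.

1. Let $y^1$ be the uniform vector.
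2. For $i=1,\dots,I$:
   - Let $\pi^i$ be the policy of Theorem 4.1 for the coefficients (5.1) at $y^i$, with accuracy $\eta^2/\bar M$ and with $L$ enlarged to bound these coefficients.
   - Compute the estimate $\hat e^i$ of $e(\pi^i)$.
   - If $y^i\cdot\hat e^i>1+2\eta$, pass to the next $T$. Otherwise, let $y^{i+1}$ be the Euclidean projection of $y^i+\gamma\hat e^i$ onto $\mathcal Y$.
3. Return the policy that draws $i$ uniformly from $\{1,\dots,I\}$ and follows $\pi^i$.

**Theorem 5.1.** *Let $\varepsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm 1 returns a policy with*

$$
\mathsf E[\tau]\le(1+\varepsilon)T^\star,\qquad \alpha^m\le(1+\varepsilon)\bar\alpha^m,\qquad\beta^m\le(1+\varepsilon)\bar\beta^m\quad(m=1,\dots,M).
$$

*The costs of designing and of executing the policy are polynomial in $K$, $L$, $1/\varepsilon$ and $\ln(1/\zeta)$. The policy satisfies $\tau\le N_\varepsilon:=c(L+\ln(2/\varepsilon))/h$ for an absolute constant $c$.*

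Since $T^\star\le T^\star_N$, the same policy solves (2.1) in this sense for every $N\ge N_\varepsilon$.

### 5.2. Simple Hypotheses and Continuous Parameters

**Corollary 5.1.** *Suppose that the hypotheses are simple and that $\bar\alpha^m\le1/3$ for all $m$. Then Theorem 5.1 holds with the exact constraints $\alpha^m\le\bar\alpha^m$, at a cost polynomial in $M$, $L$, $1/\varepsilon$ and $\ln(1/\zeta)$.*

**Corollary 5.2.** *Let each $\Theta_m$ have an arbitrary prior on $[0,1]$. Suppose that $|\ln f_{m,\theta}(x)-\ln f_{m,\theta'}(x)|\le D|\theta-\theta'|$ for all $x$, and that a procedure with $n_0$ samples is given whose errors are at most $\varepsilon$ times the levels. Divide $[0,1]$ into equal cells of width at most*

$$
\omega=\varepsilon\min\Big\{1,\ (Dn_0)^{-1},\ \min_m(\bar\beta^m)^{1/2}\Big\},
$$

*and move the prior mass of each cell to its midpoint. If this finite model satisfies A2–A4, then the run-length and error bounds of Theorem 5.1 hold in the continuous model with $1+O(\varepsilon)$ in place of $1+\varepsilon$, at the cost stated there for $K=O(M/\omega)$.*

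Theorem 5.1 and both corollaries are proved in Appendix D.

## 6. The Truncated Problem

The estimation error is counted only after a correct decision. A policy can therefore avoid it by choosing another hypothesis, as the optimal policy does in the second example of Reinhard et al. (2020). At the deadline $N$, it needs *some* hypothesis under which the estimate is safe. Whether there always is one can encode an arbitrary Boolean formula.

**Theorem 6.1.** *Fix $\gamma\in(0,1)$. Consider Gaussian observations with identity covariance and means in $\{0,\pm1\}^d$, with six atoms per hypothesis, a uniform prior, $h\ge1/5$ and $N=L/2$. It is NP-hard to distinguish between the following cases.*

1. *Problem (2.1) is feasible.*
2. *Every policy with $\tau\le N$ has $\beta^m>2^{L^{1-\gamma}}\bar\beta^m$ for some $m$.*

*It is also NP-hard to approximate $\rho_N$ within a factor $2^{L^{1-\gamma}}$.*

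The proof is given in Appendix E. These instances have $N\ge L/(10h)$. Hence, for fixed $\varepsilon$, the sample limit $N_\varepsilon$ in Theorem 5.1 is of the smallest order at which feasibility can be settled efficiently in general.

### 6.1. Discussion

The degrees of the polynomials are large, mainly because of Lemma 4.3. The results determine the complexity of the design problem, and we make no claim that the algorithm is practical as it stands. Its cost is measured in real arithmetic, without an analysis of rounding errors.

Theorem 6.1 concerns feasibility and the optimal cost. It does not exclude efficient design under a promise of feasibility. Dependent observations, and parameters of such high dimension that $K$ is exponential, are not covered.

## 7. Conclusions

Nearly optimal procedures for sequential joint detection and estimation can be designed without discretizing the state space. The cost is polynomial in the number of atoms and depends only logarithmically on the error levels and the run-length. This includes the classical problem of testing $M$ simple hypotheses with exact error constraints. A sample limit of order $L/h$ suffices for these results, while a limit smaller by a constant factor can make even approximate feasibility NP-hard.

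## A. Proofs of Lemmas 3.1 and 3.2

Since $K\le2^L$, $J\le t_J\le2A2^L$ and $A^2e^{-A/4}\le9$, the choice of $A$ gives

$$
K^2J(t_J+\Gamma)e^{-A/2}\le5A^22^{6L}e^{-A/2}\le45\cdot2^{6L}e^{-A/4}\le\eta. \tag{A.1}
$$

**Lemma 3.1.** Let $l\notin S_k(n)$. Markov's inequality for the square root of the likelihood ratio yields

$$
P_k\Big(\prod_{i\le n}\frac{f_l(X_i)}{f_k(X_i)}\ge e^{-A}\Big)\le e^{A/2}(1-h_{kl})^n\le e^{-A/2}.
$$

Outside this event, $U^l_n\le Ke^{-A}$. A union bound over $l$ and $j$ gives $\bar P(\mathcal G^c)\le JKe^{-A/2}$. Since always $Y_j\le K(t_J+\Gamma)$, the first claim follows from (A.1).

On $\mathcal G$, the bounds on $G_j$ and $c_j$ follow from (3.1), from $t_{j+1}-t_j\le t_j$ and from (A.1). Finally, $S_k(t_J)=\{k\}$, so $G_J\le\eta$. ∎

**Lemma 3.2.** The event $\{\sigma>j\}$ is determined at time $t_j$. A change of measure gives

$$
\mathsf E[t_\sigma]=1+\bar{\mathsf E}\Big[\sum_{j<\sigma}c_j\Big],\qquad 
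\sum_k\mathsf E_k[\ell_k(a)]=\bar{\mathsf E}\Big[\sum_k\ell_k(a)U^k_{t_\sigma}\Big].
$$

This proves the first claim.

Now take any policy with $\mathsf R(\pi)<\infty$. Let $\sigma$ be the first $j$ with $t_j\ge\tau$, or $J$ if there is none. If $t_j<\tau$, then $t_{j+1}\le(1+\eta)t_j+1\le(1+\eta)\tau$. Hence, $t_\sigma\le(1+\eta)\tau$.

On $\{\tau\le t_J\}$, the action of $\pi$ is available at time $t_\sigma$. Therefore, $\bar{\mathsf E}[G_\sigma\mathbf 1_{\{\tau\le t_J\}}]\le\sum_k\mathsf E_k[\ell_k(a)]$. The complementary event contributes at most $\bar{\mathsf E}[G_J]\le2\eta$, by Lemma 3.1. ∎

## B. Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** The argument is a many-point version of the Hellinger bound of Le Cam (1973). Fix $k$ and $n$. Put $S=S_k(n)$ and $n'=\lfloor n/(8K^2A)\rfloor$.

For $l\in S$, the laws of the first $n'$ observations under $P_k$ and $P_l$ have total variation distance at most $\sqrt{2n'h_{kl}}\le1/(2K)$. The pointwise minimum of their densities over $l\in S$ therefore defines a measure $\nu$ of mass at least $1/2$.

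Fix a policy and the value of its internal randomization. The event $\{\tau\le n'\}$, and the action taken on it, depend only on the first $n'$ observations. Keeping only the atoms in $S$, we obtain

$$
\mathsf R(\pi)\ge\int\Big[(n'+1)p(S)\mathbf 1_{\{\tau>n'\}}+g(\mathbf 1_S)\mathbf 1_{\{\tau\le n'\}}\Big]\mathrm d\nu
\ge\frac{\min\{np(S),\,g(\mathbf 1_S)\}}{16K^2A}.
$$

Averaging over the randomization and using $\rho\ge1$ completes the proof. ∎

**Lemma 4.2.** On $\mathcal G$, Lemma 3.1 gives $\min\{c_j,G_j\}\le B$ for $j<J$, and $G_J\le B$. Also, $c_i\le B$ for all $i<\sigma$. If $\sigma=J$ or $c_\sigma>B$, then $G_\sigma\le B$ and $Y_\sigma\le1+JB\le\Lambda$. Otherwise, $Y_\sigma\le\Lambda$ by definition.

If $\sigma<\hat\sigma$, then $c_\sigma>B\ge G_\sigma$, so $Y_\sigma\le Y_{\hat\sigma}$. If $\sigma>\hat\sigma$, then $Y_{\hat\sigma}>\Lambda\ge Y_\sigma$. The case $\sigma=\hat\sigma$ is immediate. ∎

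## C. Proof of Theorem 4.1

Put $\eta=\varepsilon/7$. Under $\bar P$, the sequence $\xi_j=(j,U_{t_j},\sum_{i<j}c_i)$ is Markov with respect to the filtration of all observations. Its optimal stopping value is thus the same as in that filtration. To simulate a transition, draw $k$ with probability $U^k_{t_j}/K$, simulate a block of size $t_{j+1}-t_j$, and update $U$.

Apply Lemma 4.3 to $Z_j=\min\{Y_j,\Lambda\}/\Lambda$ with accuracy $\eta\underline\rho/\Lambda$. By (4.2), its reciprocal is polynomial in $K$, $L$ and $1/\varepsilon$. Convert the resulting $\hat\sigma$ into $\sigma$ by Lemma 4.2. Lemmas 3.1, 3.2 and 4.1 give

$$
\mathsf R(\pi)=\bar{\mathsf E}[Y_\sigma]\le\bar{\mathsf E}[\min\{Y_{\hat\sigma},\Lambda\}]+\eta\le(1+\eta)\rho+3\eta+\eta\underline\rho\le(1+5\eta)\rho .
$$

The policy makes at most $J$ decisions and has $\tau\le t_J\le2A/h$. This proves the first two statements.

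For the third, split $Y_\sigma$ into its sampling cost and the $2M$ terms that carry the coefficients $\lambda_m$ and $\mu_m$. These variables are nonnegative, and their means under $\bar P$ are the required terms. On $\mathcal G$, they and $Y_\sigma$ are at most $\Lambda$. Clipping them at $\Lambda$ therefore changes each mean by at most $\eta$.

By Hoeffding's inequality, $O\big((\Lambda/(\eta\underline\rho))^2\ln(2M/\zeta)\big)$ simulated runs estimate all these means within $2\eta\rho$, with probability at least $1-\zeta$. The estimate of $\bar{\mathsf E}[Y_\sigma]$ is then within $7\eta\rho$ of $\rho$. ∎

## D. Proofs of Theorem 5.1 and Its Corollaries

**Theorem 5.1.** With $n=5L2^L$ samples, maximum likelihood selects a wrong atom with probability at most $Ke^{-nh}\le Ke^{-5L}$. This meets all levels, so $T^\star\le5L2^L$.

The algorithm makes polynomially many calls to Theorem 4.1. The logarithms of the coefficients and of the reciprocal accuracy are $O(L+\ln(2/\varepsilon))$. This gives the bounds on the cost and on $\tau$. Divide $\zeta$ equally among the calls, and assume that all estimates succeed.

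Write $v(y)=\inf_\pi y\cdot e(\pi)$. Since $y_r\ge\eta/\bar M$, Theorem 4.1 gives

$$
y^i\cdot e(\pi^i)\le(1+\eta)v(y^i),\qquad|\hat e^i_r-e_r(\pi^i)|\le\eta\,v(y^i).
$$

If $T\ge T^\star$, then $v\le1$ on $\mathcal Y$, and $T$ is not rejected. The accepted value therefore satisfies $T\le(1+\eta)T^\star$.

For this value, $y^i\cdot\hat e^i\le1+2\eta$ for all $i$. It follows that $v(y^i)\le(1+2\eta)/(1-\eta)\le2$ and $\|\hat e^i\|_2\le\|\hat e^i\|_1\le2\bar M/\eta$. For every $y\in\mathcal Y$,

$$
\|y^{i+1}-y\|^2\le\|y^i-y\|^2-2\gamma\,(y-y^i)\cdot\hat e^i+\gamma^2\|\hat e^i\|_2^2 .
$$

Summing and using $\|y^1-y\|^2\le2$ gives

$$
\frac1I\sum_i y\cdot\hat e^i\le1+2\eta+\frac1{\gamma I}+\frac{2\gamma\bar M^2}{\eta^2}\le1+3\eta .
$$

Choose $y$ with $y_r\ge1-\eta$. The returned mixture then satisfies

$$
e_r\le\frac{1+3\eta}{1-\eta}+2\eta\le1+8\eta
$$

for every $r$. Finally, $(1+8\eta)(1+\eta)\le1+\varepsilon$. ∎

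**Corollary 5.1.** Run a feasible test three times in succession and take a majority decision. This triples the expected run-length. The error probability becomes at most $3(\bar\alpha^m)^2-2(\bar\alpha^m)^3\le\frac79\bar\alpha^m$.

Using the repeated test with probability $s=\varepsilon/4$, and the original test otherwise, meets the levels $(1-2s/9)\bar\alpha^m$. It increases the run-length by the factor $1+2s$. Apply Theorem 5.1 to these levels with accuracy $2s/9$. The original levels are then met, and $(1+2s)(1+2s/9)\le1+\varepsilon$. ∎

**Corollary 5.2.** Any policy can be cut off at $n_0$, using the given procedure if it has not stopped by then. This does not increase $\tau$, and it adds at most the errors of the given procedure.

For policies with $\tau\le n_0$, moving the parameter within its cell changes every probability by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$. It changes $|\hat\theta-\theta|$ by at most $\omega$. Hence, $\mathsf E[\tau]$ and $\alpha^m$ in either model are at most $e^\varepsilon$ times their values in the other. Likewise, $\beta^m$ in either model is at most $e^\varepsilon(\sqrt{\beta^m}+\omega)^2$, evaluated in the other. In particular, the given procedure has errors of $O(\varepsilon)$ times the levels in both models.

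Cutting off and transferring a nearly optimal policy shows that the finite model, with levels enlarged by $1+O(\varepsilon)$, has optimum at most $(1+O(\varepsilon))T^\star$. Apply Theorem 5.1 to it, cut off the result, and transfer it back. ∎

## E. Proof of Theorem 6.1

We reduce from 3-SAT. Take a formula with $n$ variables and $M$ clauses, each on three distinct variables. Put $d=n+M$, which we may assume to be large. Let $N=d^q$ for a fixed integer $q>\max\{3,1/\gamma\}$, and let $L=2N$.

Choose the standard basis $u_1,\dots,u_n,b_1,\dots,b_M$ of $\mathbb R^d$. Represent variable $j$ by $u_j$ and its negation by $-u_j$. If clause $m$ has literals $v_{m,0},v_{m,1},v_{m,2}$, give $\mathrm H_m$ six atoms, with means and parameter values

$$
a_{m,i,s}=v_{m,i}+sb_m,\qquad\theta_{m,i,s}=s(1+i4^{-N}),\qquad i\in\{0,1,2\},\ s=\pm1 .
$$

Distinct means have squared distance at least $2$, so $h\ge1-e^{-1/4}>1/5$. Put $\bar\alpha^m=2^{-\lfloor N/20\rfloor}$. Let all $\bar\beta^m$ equal a rational number $\bar\beta$ between $15N^{d/2}e^{-N}$ and $30N^{d/2}e^{-N}$. The instance has polynomial size and satisfies A3.

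Let $Z$ be the mean of $N$ observations. Under an atom with mean $a$, the variable $N\|Z-a\|^2$ is chi-squared with $d$ degrees of freedom. Chernoff's bound gives

$$
P(\|Z-a\|^2\ge2)\le N^{d/2}e^{1-N},\qquad P(\|Z-a\|\ge\tfrac12)\le2^{d/2}e^{-N/16}\le\bar\alpha^m. \tag{E.1}
$$

**Unsatisfiable formulas.** Call $(m,s)$ *safe* at $z$ if $\|z-a_{m,i,-s}\|^2\ge2$ for all $i$. Suppose that neither $(m,+1)$ nor $(m,-1)$ is safe. Adding the two violated inequalities cancels $b_m$ and gives

$$
z\cdot(v_{m,i}+v_{m,i'})>\|z\|^2
$$

for some $i,i'$. The assignment defined by the signs of $z\cdot u_1,\dots,z\cdot u_n$ then satisfies clause $m$. Since the formula is unsatisfiable, a safe pair exists at every $z$.

Take $N$ samples. If $\|Z-a_{m,i,s}\|<1/2$ for some atom,, which is then unique, select $(m,s)$. This pair is safe, because the means of $\mathrm H_m$ with sign $-s$ are at distance at least $3/2$ from $Z$. Otherwise, select any safe pair. Decide for $\mathrm H_m$ and estimate $s$.

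By (E.1), $\alpha^m\le\bar\alpha^m$. After a correct decision, the squared error is at most $e^{-N}$ if the sign is right. If the sign is wrong, it is at most $5$, and safety forces $\|Z-a\|^2\ge2$ for the true mean $a$. Hence,

$$
\beta^m\le e^{-N}+5N^{d/2}e^{1-N}\le\bar\beta ,
$$

and the problem is feasible.

**Satisfiable formulas.** Let $(\sigma_j)\in\{\pm1\}^n$ be a satisfying assignment, and put $z^\star=n^{-1}\sum_j\sigma_ju_j$. Each clause has a true literal. The two means belonging to that literal have squared distance $2-1/n$ from $z^\star$.

Consider the cube centered at $z^\star$ with side $1/(3d^{3/2})$. Its points are within $1/(6d)$ of $z^\star$, so their squared distances from these means are at most $2-1/(2d)$. On the cube, the density of $Z$ under each of these atoms is therefore at least

$$
\underline f=(N/2\pi)^{d/2}e^{-N+N/(4d)} .
$$

By sufficiency, the action of any policy with $\tau\le N$ can be represented as a randomized function of $Z$. Whichever hypothesis it selects, the two atoms of that hypothesis have conditional prior probability $1/6$ each. Their parameter values differ by at least $2$, so their squared errors sum to at least $2$. Thus,

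$$
\sum_m\beta^m\ge\tfrac13(3d^{3/2})^{-d}\underline f ,
\qquad
\max_m\frac{\beta^m}{\bar\beta}\ge\frac{(8d^{3/2})^{-d}}{90M}\,e^{N/(4d)}\ge e^{N/(8d)} .
$$

As $q>1/\gamma$, the last quantity exceeds $2M\cdot2^{L^{1-\gamma}}$ for large $d$. This proves the first claim.

For the second, take $\lambda_m=0$ and $\mu_m=N/\bar\beta\le2^L$. Then $\rho_N\le2N$ for unsatisfiable formulas, whereas $\rho_N\ge(N/M)e^{N/(8d)}$ for satisfiable ones. ∎

## F. Proof of Lemma 4.3

The notation of this appendix is local. The proof alternates two operations. One removes most stopping opportunities, and the other uses a coarse estimate of the value to shrink the range of the costs. Subtracting a subsolution is an idea from the dual theory of stopping (Davis and Karatzas, 1994; Chen and Glasserman, 2007; Goldberg and Chen, 2018). The recursion over accuracies resembles multilevel Picard iteration (Beck et al., 2023).

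### F.1. Kernels

A *kernel of type* $(\Delta,H)$ assigns to each state $\xi$ the law of a triple $(C,G,\xi')$ with

$$
\Delta/H\le C\le\Delta,\qquad0\le G\le\Delta .
$$

Iterating from $\xi$ gives steps $(C_n,G_n,\xi_n)$, $n\ge1$. Put $S_n=C_1+\dots+C_n$ and

$$
w(\xi)=\inf_{\tau\ge1}\mathsf E_\xi[S_\tau+G_\tau]\le2\Delta,\qquad
\mathcal Tu(\xi)=\mathsf E_\xi[C_1+\min\{G_1,u(\xi_1)\}].
$$

We use the following standard facts (Chow et al., 1971).

- The value satisfies $w=\mathcal Tw$.
- With $R_n=\min\{G_n,w(\xi_n)\}$, the process $S_n+R_n$ is a submartingale.
- The first $n$ with $G_n\le w(\xi_n)$ is optimal. Its mean is at most $2H$.
- Side information that preserves the Markov property does not lower $w$.

An estimator of a function $f$ has *accuracy* $e$ if $\mathsf E|\hat f(\xi)-f(\xi)|\le e$ for every $\xi$. Every call uses fresh randomness, and all expected costs are bounded uniformly in $\xi$.

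**Lemma F.1.** *Let $u$ be bounded.*

1. *If $u\le\mathcal Tu$, then $u\le w$.*
2. *If $|u-\mathcal Tu|\le e<\Delta/H$, then $|u-w|\le2He$.*
3. *The function $w$ has an estimator of accuracy $e$ whose number of draws depends only on $H$ and $\Delta/e$.*

*Proof.* If $u\le\mathcal Tu+e$, then $S_n+\min\{G_n,u(\xi_n)\}+en$ is a submartingale with initial mean at least $u$. Stopping it optimally gives $u\le w+2He$.

If $u\ge\mathcal Tu-e$, let $\tau$ be the first $n$ with $G_n\le u(\xi_n)$. The process $S_n+\min\{G_n,u(\xi_n)\}-en$, stopped at $\tau$, is a supermartingale with initial mean at most $u$. Since $e<\Delta/H$, this gives $\mathsf E[\tau]<\infty$ and

$$
u\ge(1-eH/\Delta)\mathsf E[S_\tau+G_\tau]\ge w-2He .
$$

Finally, limiting the horizon to $k$ changes the value by at most $2H\Delta/k$. Backward induction on a random tree with $s$ children per node adds an expected error of at most $k\Delta/\sqrt s$. ∎

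### F.2. Marked Steps

Let the kernel have type $(1,H)$, and fix an integer $r\ge2$. Write $c(\xi)=\mathsf E_\xi[C_1]$. After drawing step $n$, generate the following in order.

1. A *score* $F_n\in[0,1]$, whose law depends only on $(G_n,\xi_n)$. Its *level* is $l_n=\max\{1,\lceil rF_n\rceil\}$.
2. A coin that declares the step *killed* with probability $C_n$. The trajectory continues regardless.
3. A *mark*, defined as follows.

A *test* from $(\xi,l)$ runs a fresh trajectory from $\xi$, with scores and coins, until the first step that is killed or has level $l$. It *fails* if that step is killed. Its expected length is at most $H$. Let $q(\xi,l)$ be its failure probability.

Step $n$ is marked if at least one of $r$ independent tests from $(\xi_n,l_n)$ fails. With $q_n=q(\xi_n,l_n)$, this has probability $p_n=1-(1-q_n)^r$. We have

$$
p_n\le rq_n,\qquad(1-p_n)\,c(\xi_n)\le(1-p_n)q_n\le p_n/r. \tag{F.1}
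$$

**Lemma F.2.** *Put $\varphi(\xi)=r^{-1}\sum_l(1-q(\xi,l))\in[0,1]$. Then*

$$
r^{-2}P_\xi(\text{step 1 is marked})\le c(\xi)+\varphi(\xi)-\mathsf E_\xi[\varphi(\xi_1)]. \tag{F.2}
$$

*Moreover, conditionally on everything drawn before the mark of step $n$:*

1. *The first marked step $\sigma\ge n$ satisfies $\mathsf E[S_\sigma-S_n]\le1/r$.*
2. *There is a stopping time $\nu\ge n$ at a marked step with $\mathsf E[S_\nu-S_n]\le2/r$ and $\mathsf E[F_\nu]\le F_n+2/r$.*

*Proof.* Conditioning on the first step of a test and summing over levels gives

$$
r\varphi(\xi)=\mathsf E_\xi\big[(1-C_1)(r\varphi(\xi_1)+q_1)\big].
$$

Since $r\varphi(\xi_1)+q_1\le r$, we obtain $\mathsf E_\xi[q_1]\le r(c(\xi)+\varphi(\xi)-\mathsf E_\xi[\varphi(\xi_1)])$. Together with $p_1\le rq_1$, this proves (F.2).

By (F.1),

$$
\mathsf E[S_\sigma-S_n]=\sum_{k\ge n}\mathsf E\big[\mathbf 1_{\{\sigma\ge k\}}(1-p_k)c(\xi_k)\big]\le\frac1r\sum_{k\ge n}\mathsf E\big[\mathbf 1_{\{\sigma\ge k\}}p_k\big]\le\frac1r .
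$$

For the last statement, wait until a step after $n$ is killed, or until a step $k\ge n$ of level $l_n$ is marked. Call this time $\nu_1$, and let $\mathcal K$ be the event that the wait ends by killing.

Let $I_k$ indicate that step $k$ has level $l_n$ and that the wait has not ended before its mark is drawn. Decomposing according to the last such step gives

$$
P(\mathcal K)=\sum_k\mathsf E[I_k(1-p_k)q_k]\le\frac1r\sum_k\mathsf E[I_kp_k]\le\frac1r .
$$

Each step is killed with probability equal to its cost, so $\mathsf E[S_{\nu_1}-S_n]=P(\mathcal K)$.

Let $\nu$ be the first marked step from $\nu_1$ on. By statement 1, this adds at most $1/r^2$ to the expected cost. Off $\mathcal K$, we have $\nu=\nu_1$ and $F_\nu\le F_n+1/r$. On $\mathcal K$, we have $F_\nu\le1$. ∎

### F.3. The Two Operations

**Lemma F.3 (thinning).** *From a kernel of type $(\Delta,H)$ and an integer $r\ge2$, one obtains a kernel of type $(3\Delta,3r^3)$ whose value satisfies $0\le w^\flat-w\le10\Delta/r$. One of its draws uses $O(rH^2)$ original draws on average.*

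*Proof.* Scale to $\Delta=1$ and use the scores $F_n=G_n$. Let $\sigma$ be the first step that is marked or has $S_\sigma\ge1$. Output $(S_\sigma+r^{-3},G_\sigma,\xi_\sigma)$. Since $\sigma\le\lceil H\rceil$ and $S_\sigma\le2$, the type and cost are as stated.

Successive outputs can be embedded in one original trajectory, in which every marked step is an output. Hence, $w\le w^\flat$.

Conversely, apply statement 2 of Lemma F.2 at an optimal stopping time of the original kernel. This gives a marked stopping time $\nu$ with $\mathsf E[S_\nu+G_\nu]\le w+4/r\le4$. Summing (F.2) shows that the expected number of marks up to $\nu$ is at most $r^2(\mathsf E[S_\nu]+1)\le5r^2$. There are at most $S_\nu$ other outputs. The added costs $r^{-3}$ therefore contribute at most $6/r$. ∎

**Lemma F.4 (range reduction).** *Let a kernel of type $(\Delta,H)$, an integer $r\ge17$ and an estimator $\hat w$ of accuracy $\Delta r^{-3}$ be given. Let $0<e<\Delta/r$. There are a function $\phi$ and a kernel of type $(17\Delta/r,17H)$ whose value satisfies*

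$$
|w-\phi-w^\sharp|\le e .
$$

*A draw from this kernel, and an estimate of $\phi$ of accuracy $e$, each require polynomially many draws and calls of $\hat w$, in terms of $r$, $H$ and $\Delta/e$.*

*Proof.* Scale to $\Delta=1$, put $\delta=r^{-3}$, and replace $\hat w$ by its positive part.

*Step 1: an approximation of $w$.* The median $\tilde w$ of $O(\ln(rH))$ calls is within $1/r$ of $w$, except with probability $\zeta=1/(3rH)$. Use the scores $F_n=\min\{G_n,\tilde w(\xi_n)\}$.

With a further independent call, let $\Phi_n$ be the mean of $\min\{G_n,\hat w(\xi_n)\}$ given $(G_n,\xi_n)$. Then $|\Phi_n-R_n|\le\delta$. For the first marked step $\sigma$, define

$$
\psi(\xi)=\mathsf E_\xi[S_\sigma+\Phi_\sigma].
$$

Let $\mathsf E'$ denote expectation given $(C_1,G_1,\xi_1)$, and let $\bar p$ be the corresponding probability that step 1 is marked. Then $\psi=\mathsf E_\xi[C_1+v]$, where

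$$
v=\mathsf E'[S_\sigma-S_1+\Phi_\sigma]=\bar p\,\Phi_1+(1-\bar p)\psi(\xi_1).
$$

Take $\nu\ge\sigma$ from Lemma F.2 with $n=1$. It satisfies $\mathsf E'[\nu]\le1+2H/r$. The probability that some score up to $\nu$ differs from the corresponding $R_k$ by more than $1/r$ is at most $\zeta\mathsf E'[\nu]$. Also, $\mathsf E'[F_1]\le R_1+1/r+\zeta$. The submartingale property now gives

$$
R_1\le\mathsf E'[S_\sigma-S_1+R_\sigma]\le\mathsf E'[S_\nu-S_1+R_\nu]\le R_1+\frac6r+\zeta\Big(2+\frac{2H}r\Big)\le R_1+\frac7r .
$$

Thus, $R_1-\delta\le v\le R_1+8/r$, and $\psi\ge w-\delta$ at every state. It follows that $v-\psi(\xi_1)=\bar p(\Phi_1-\psi(\xi_1))\le2\delta\bar p$. Therefore,

$$
v\le\min\{G_1+8/r,\ \psi(\xi_1)\}+2\delta\bar p. \tag{F.3}
$$

*Step 2: an exact subsolution.* Put $u=\psi-8/r-2\varphi/r$. Taking expectations in (F.3) and using (F.2) yields

$$
u(\xi)\le(1+2/r)\,c(\xi)+\mathsf E_\xi[\min\{G_1,u(\xi_1)\}].
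$$

Define $\phi=(1-3/r)u$. Since $G_1\ge0$, we obtain $\mathcal T\phi-\phi\ge c/r\ge1/(rH)$. Lemma F.1 and $u\ge w-11/r$ then give

$$
0\le w-\phi\le\Delta':=17/r .
$$

The function $\phi$ has an unbiased estimator. Simulate up to $\sigma$ to estimate $\psi$, and run one test at a uniformly chosen level to estimate $\varphi$. We have $S_\sigma^2\le2\sum_{n\le\sigma}C_n(1+S_\sigma-S_n)$, so Lemma F.2 gives $\mathsf E[S_\sigma^2]\le2(1+1/r)^2\le4$. The estimator therefore has standard deviation at most $3$. Its cost is polynomial, because $\mathsf E[\sigma]\le2H$. The average $\hat\phi$ of $s$ copies has accuracy $3/\sqrt s$.

*Step 3: the new kernel.* Put $w'=w-\phi$ and $c'=\mathcal T\phi-\phi$. Since $\mathcal T\phi\le w$, we have $c'\in[1/(rH),\Delta']$. Let $G'$ be $G_1-\phi(\xi_1)$ clipped to $[0,\Delta']$. Subtracting $\mathcal T\phi$ from $\mathcal Tw$ gives

$$
w'(\xi)=c'(\xi)+\mathsf E_\xi[\min\{G',w'(\xi_1)\}].
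$$

The new kernel draws an original step and keeps its state $\xi_1$. Its stopping cost is $G_1-\hat\phi(\xi_1)$, clipped to $[0,\Delta']$. Its running cost is the average of $s$ further copies of $C+\min\{G,\hat\phi(\xi')\}$, minus $\hat\phi(\xi)$, clipped to $[1/(rH),\Delta']$.

Since $C+\min\{G,\phi(\xi')\}\in[-1,2]$, the new operator satisfies $|\mathcal T^\sharp w'-w'|\le11/\sqrt s$. With $s=\lceil(374H/e)^2\rceil$, Lemma F.1 gives $|w^\sharp-w'|\le e$. ∎

### F.4. The Recursion

**Lemma F.5.** *There is an absolute constant $a$ with the following property. For every kernel of type $(1,H_0)$ and every $\varepsilon\in(0,3]$, the value $w$ has an estimator $\mathcal A_\varepsilon$ of accuracy $\varepsilon$ and cost $W(\varepsilon)\le H_0^2(6/\varepsilon)^a$.*

*Proof.* For $\varepsilon\ge1$, output $1$. For $\varepsilon<1$, we use only estimators $\mathcal A_{\varepsilon'}$ with $\varepsilon'\ge2\varepsilon$, so the recursion is well founded. Let $\kappa_*$ be a sufficiently large absolute constant.

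We construct kernels $Q_i$ of type $(\Delta_i,H_i)$, with values $w_i$ and ratios $\kappa_i=\Delta_i/\varepsilon$. We also construct functions $b_i$ with estimators $\hat b_i$ such that

$$
|w-b_i-w_i|\le\varepsilon/4,\qquad\hat b_i\text{ has accuracy }\varepsilon/4,\qquad H_i=O(\kappa_i^8). \tag{F.4}
$$

Obtain $Q_1$ by thinning with $r=\lceil80/\varepsilon\rceil$, and put $b_1=0$. Then $\Delta_1=3$, and the error is at most $\varepsilon/8$.

While $\kappa_i>\kappa_*$, put $\varepsilon_i=\varepsilon\kappa_i^{1/8}$ and $r_i=\lfloor\kappa_i^{1/4}\rfloor$. Note that $2\varepsilon\le\varepsilon_i\le3$. The estimator $\mathcal A_{\varepsilon_i}-\hat b_i$ of $w_i$ has accuracy $\varepsilon_i+\varepsilon/2\le\Delta_ir_i^{-3}$.

Apply Lemma F.4 with $r=r_i$ and $e=\varepsilon/\kappa_i$, obtaining a function $\phi_i$. Thin the resulting kernel with $r=\lceil10\kappa_i^2\rceil$, which adds an error of at most $\varepsilon/\kappa_i$. Call the result $Q_{i+1}$, and put $b_{i+1}=b_i+\phi_i$.

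Then $\kappa_{i+1}=51\kappa_i/r_i$ lies in $[\kappa_i^{3/4},\kappa_i^{7/8}]$ and is at most $\kappa_i/2$. Also, $H_{i+1}=O(\kappa_i^6)=O(\kappa_{i+1}^8)$. The sum of $1/\kappa_i$ over these stages is at most $2/\kappa_*$, so (F.4) is maintained.

At the first index $I$ with $\kappa_I\le\kappa_*$, estimate $w_I$ with accuracy $\varepsilon/2$ by Lemma F.1, and add $\hat b_I$. The result has accuracy $\varepsilon$. The number of draws from $Q_I$ is bounded by an absolute constant.

Let $D_i$ bound the cost of one draw from $Q_i$ plus one call of $\hat b_i$. For an absolute constant $p$, Lemmas F.3 and F.4 give

$$
D_1\le H_0^2\kappa_1^p,\qquad D_{i+1}\le\kappa_i^p\big(D_i+W(\varepsilon_i)\big).
$$

Since $\prod_{j\ge i}\kappa_j\le\kappa_i^8$, there is an absolute constant $B_*$ with

$$
W(\varepsilon)\le B_*\Big(H_0^2\kappa_1^{9p}+\sum_{i<I}\kappa_i^{8p}\,W(\varepsilon\kappa_i^{1/8})\Big).
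$$

For $a\ge9p$, the induction hypothesis bounds this by

$$
H_0^2(6/\varepsilon)^a\cdot B_*\Big(2^{-a}+\sum_{i<I}\kappa_i^{8p-a/8}\Big).
$$

The $\kappa_i$ in the sum exceed $2$ and decrease at least geometrically. Hence, the last factor is at most one for a sufficiently large absolute $a$. ∎

To prove Lemma 4.3, include the time index in the state. Take $G=Z$ and $C=\varepsilon/(2J^2)$, and let states at time $J$ be absorbing. This kernel has type $(1,2J^2/\varepsilon)$. For $j<J$, its value is within $\varepsilon/(2J)$ of the optimal cost $d_j$ for continuing in the original problem. Lemma F.5 thus gives an estimator $\hat d_j$ of accuracy $\varepsilon/J$, at a cost polynomial in $J/\varepsilon$.

Stop at the first $j<J$ with $Z_j\le\hat d_j$, or at $J$. Each decision exceeds the minimum $\min\{Z_j,d_j\}$ by at most $|\hat d_j-d_j|$. Backward induction over the at most $J$ decisions bounds the total expected loss by $\varepsilon$. ∎
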